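# SOLVING MATRIX GAMES BY DIFFERENTIAL EQUATIONS IN LOGARITHMIC TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autonomous system of unit speed is constructed which carries any mixed strategy to an optimal one in time at most $C\sqrt{\ln n\,\ln(m+n)}$, for every $m\times n$ matrix game with real entries in $[-1,1]$. The constant $C$ is absolute. The system has polynomially many auxiliary variables, whose initial values depend only on $m,n$ and are found by a random choice. Its field is continuous in the payoffs and is evaluated in polynomially many operations. For symmetric games the time is $O(\ln n)$, and this order is exact: no system with unique solutions, a field continuous in the state and the payoffs, a fixed initial state and speed at most 1 can guarantee a time below $\frac12+\dots+\frac1n$.

*Mathematics Subject Classification.* 91A05, 90C05, 90C51, 14P10.

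*Key words and phrases.* Matrix games, differential equation, optimal mixed strategy, finite time, central path, Steiner point.

## 1. Introduction

Brown and von Neumann [2] showed that a symmetric matrix game, and hence a linear program, can be solved by following a differential equation for an infinite time. Gelashvili, Tutberidze and Iordanishvili [1] combined that equation with a field of unit length and obtained an optimal strategy in finite time. They gave no estimate of this time.

The present paper finds the order of the time required. We construct one system, without switching, which solves every symmetric $n\times n$ game in time $O(\ln n)$. The bound involves neither a condition number nor the bit length of the data, and degenerate games are allowed. We also prove that among systems depending continuously on the game this order cannot be lowered.

Throughout, $A=(a_i^j)$ is a real $m\times n$ matrix with $m\ge1$, $n\ge2$ and $|a_i^j|\le1$; the last condition is achieved by scaling. The game is symmetric if $A^T=-A$. The simplex of mixed strategies of player 2, who minimizes, is $Y\subset\mathbb R^n$. We put
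$$q=m+n,\qquad u(y)=\max_i(Ay)_i,\qquad f(y)=u(y)-\min_Yu,\qquad \varphi(r)=\max\{0,r\}.$$
As in [1], $u(y)$ is called the best response against $y$. The function $f$ is convex, $0\le f\le2$ on $Y$, and $y\in Y$ is optimal exactly when $f(y)=0$. The norm $|\cdot|$ is Euclidean, and $C,c_0,c_1,\dots$ are absolute constants.

## 2. Earlier Methods and Their Characteristics

Multiplying a field by a large number shortens the time at will, so a time bound has content only when the speed is fixed. We normalize the field to unit Euclidean length, as is done for the piecewise constant field in [1]. Time is then the length of the trajectory.

The closest earlier results have the following characteristics.

1. The method of [1] follows a piecewise constant descent field until it meets a deadlock, and leaves the deadlock by the equation of [2]. Finiteness is obtained by counting cells of the simplex, of which there are at most $4^n$.
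2. Discontinuous gradient systems solve linear programs in finite time [3]. Langlois, Onwunta and Darbon [4] prove, without nondegeneracy assumptions, that the gradient trajectory has finitely many pieces. The general theorem of Manselli and Pucci [5] bounds the length of a steepest descent curve by $n^{O(n)}$ times its diameter.
3. The Newton systems of [6] terminate within a prescribed time. That time is set by a gain factor in the field, and the speed is not normalized.
4. Nested convex sets in the unit ball of $\mathbb R^n$ can be followed online with total movement $O(\sqrt{n\ln n})$ [7], and even $O(\sqrt n)$ [8]. Applied to the sublevel sets of $u$, these bounds give polygonal paths of those lengths. The procedures operate on whole convex sets and are not differential equations.

## 3. Idea of the New Method and Its Characteristics

Several pairs of auxiliary strategies move along central paths of perturbed games. Let $\bar x$ be the mean of the auxiliary strategies of player 2. The strategy $y$ obeys
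$$\dot y=\varphi\big(u(y)-u(\bar x)\big)\,(\bar x-y). \tag{1}$$
So $y$ imitates $\bar x$ at a rate equal to the advantage of $\bar x$, much as in [2] it imitates the pure strategies. The whole system is then normalized to unit speed.

The best response against $y$ never increases, and an optimal strategy is reached in time at most $C\sqrt{\ln n\ln q}$ (Theorem 6.6). One random choice of the auxiliary initial values serves all games of the given size, with probability at least $1/2$. With a single uniform initial pair and no random choice, the time is polynomial in $q$ (Corollary 6.3). For symmetric games the auxiliary variables can be removed, at the price of a field that is harder to evaluate (Corollary 6.7). The lower bound is Theorem 7.1.

These statements concern the exact trajectory. They do not bound the number of steps of a numerical integration, and they do not give a strongly polynomial algorithm for linear programming.

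## 4. Geometrical Interpretation

A central path [9] can make exponentially many turns [10], so it cannot be estimated turn by turn. Two averagings are used instead.

The first is in time. Before normalization, the error of $\bar x(t)$ decays like $e^{-t}$, whereas the rate in (1) is $O(1/t)$. Consequently $y$ pays only for the *diameter* of the arc that $\bar x$ describes on an interval $[t,2t]$. We show that only polynomially many dyadic intervals matter, whatever the real matrix is. The reason is a quantitative form of the fact that the rank of a valuation is bounded by the transcendence degree. This resembles the counting of crossover events by Vavasis and Ye [11], but no condition number enters.

The second averaging is over the perturbations. It puts $\bar x$ near a Steiner point, whose movement is paid for by the decrease of a mean width. This principle, with a loss of $\sqrt{\ln k}$ over $k$ moves, is due to Bubeck, Klartag, Lee, Li and Sellke [7, Theorem 3.3]. The Steiner point of a function comes from [12], and approximation of Steiner points by sampling is used in [13]. The Gaussian width of the simplex is at most $\sqrt{2\ln n}$, and the first averaging makes $k$ polynomial. The product of the two factors is the time bound.

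## 5. Definition of the Differential Equation. Construction of Its Solution

For $\theta\in\mathbb R^n$ and $\beta\ge0$, consider the following equations for positive vectors $x\in\mathbb R^n$, $\lambda\in\mathbb R^m$ and numbers $\nu,\sigma$:
$$\frac1{x_j}+\theta_j-\beta(A^T\lambda)_j=\nu,\qquad \frac1{\lambda_i}+\beta(Ax)_i=\sigma,\qquad \sum_jx_j=\sum_i\lambda_i=1. \tag{2}$$
They describe the saddle point of a perturbed game with logarithmic barriers. Differentiation in $\beta$ leads to a square linear system for $(\xi,\eta,\nu',\sigma')$:
$$\begin{gathered}\frac{\xi_j}{x_j^2}+\beta(A^T\eta)_j-\nu'=-(A^T\lambda)_j,\qquad \frac{\eta_i}{\lambda_i^2}-\beta(A\xi)_i-\sigma'=(Ax)_i,\\ \sum_j\xi_j=\sum_i\eta_i=0.\end{gathered} \tag{3}$$

**Proposition 5.1.** *For positive $z=(x,\lambda)$ and real $\beta$, system (3) has a unique solution, so that $(\xi,\eta)=F(A,\beta,z)$ is a rational function. If $x,\lambda$ are mixed strategies, then $|F|\le\sqrt2$.*

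*System (2) has a unique solution $z(\theta,\beta)=(x(\theta,\beta),\lambda(\theta,\beta))$. It satisfies $dz/d\beta=F$, it is smooth in $(A,\beta)$, and $z(\theta,0)$ does not depend on $A$. Moreover,*
$$|x(\theta,\beta)-x(\tilde\theta,\beta)|\le|\theta-\tilde\theta|. \tag{4}$$

*Proof.* Multiply the equations (3) by $\xi_j$ and $\eta_i$ and add. The terms with $\beta$ cancel, and
$$E:=\sum_j(\xi_j/x_j)^2+\sum_i(\eta_i/\lambda_i)^2=\eta^TAx-\lambda^TA\xi .$$
For the homogeneous system the same computation gives $E=0$, so (3) is nonsingular. For mixed strategies, Cauchy's inequality gives $E\le\|\xi\|_1+\|\eta\|_1\le\sqrt{2E}$. Thus $|F|^2\le E\le2$.

At $\beta=0$, (2) is solved by $\lambda_i=1/m$ and $x_j=1/(\nu-\theta_j)$, where $\nu>\max_j\theta_j$ is determined by $\sum x_j=1$. Solve $dz/d\beta=F$ from this point. Both coordinate sums are preserved. Since $E\le2$, the logarithmic derivative of each coordinate is at most $\sqrt2$ in absolute value. The solution therefore stays positive, exists for all $\beta\ge0$, and is smooth in $(A,\beta)$. By (3), the left sides in each of the first two groups of (2) have equal derivatives, so (2) remains true.

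Finally, take solutions of (2) for $\theta$ and $\tilde\theta$. Subtract the equations, multiply by $x_j-\tilde x_j$ and $\lambda_i-\tilde\lambda_i$, and add:
$$\langle\theta-\tilde\theta,x-\tilde x\rangle=\sum_j\frac{(x_j-\tilde x_j)^2}{x_j\tilde x_j}+\sum_i\frac{(\lambda_i-\tilde\lambda_i)^2}{\lambda_i\tilde\lambda_i}\ge|z-\tilde z|^2 .$$
This gives uniqueness and (4). □

Denote
$$h_\beta(\theta)=\max_{y\in Y}\{\langle\theta,y\rangle-\beta f(y)\}.$$
This function is 1-Lipschitz in $\theta$ and nonincreasing in $\beta$. Since $f\ge0$ and $f$ vanishes somewhere on $Y$,
$$\min_j\theta_j\le h_\beta(\theta)\le\max_j\theta_j. \tag{5}$$

**Proposition 5.2.** *For $x=x(\theta,\beta)$,*
$$\langle\theta,x\rangle-\beta f(x)\ge h_\beta(\theta)-q,\qquad \beta f(x)\le q+2\|\theta\|_\infty .$$

*Proof.* Averaging (2) with the weights $\lambda_i$ and $x_j$ gives
$$\sigma=m+\beta\lambda^TAx,\qquad \nu=n+\langle\theta,x\rangle-\beta\lambda^TAx.$$
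Also $\beta u(x)\le\sigma$ by (2). Hence, for $y\in Y$,
$$\langle\theta,y\rangle-\beta u(y)\le\langle\theta,y\rangle-\beta\lambda^TAy\le\nu=q+\langle\theta,x\rangle-\sigma\le q+\langle\theta,x\rangle-\beta u(x).$$
This is the first inequality. The second follows from it and (5). □

**Definition 5.3.** Fix $\theta^1,\dots,\theta^M\in\mathbb R^n$ and an integer $K\ge q+2\max_l\|\theta^l\|_\infty$. Put $z^l=(x^l,\lambda^l)$ and $\bar x=\frac1M\sum_lx^l$. Join to (1) the equations
$$\dot\rho=-\rho,\qquad \dot z^l=\frac K\rho\,F\Big(A,\frac{K(1-\rho)}\rho,z^l\Big),\quad l=1,\dots,M, \tag{6}$$
with $\rho(0)=1$, $z^l(0)=z(\theta^l,0)$ and $y(0)=y_0\in Y$. Take as the state
$$Z=(y,\rho,w^1,\dots,w^M),\qquad w^l=\frac{\rho^2z^l}{MK},$$
and write (1), (6) as $\dot Z=V(A,Z)$. Our differential equation is
$$\frac{dZ}{ds}=v(A,Z),\qquad v=V/|V|. \tag{7}$$

On the open set where $\rho$ and all $w^l$ are positive we have $|V|\ge\rho$, so $v$ is locally Lipschitz in $(A,Z)$. To evaluate it one solves $M$ systems (3). This takes $O(Mq^3)$ arithmetic operations and comparisons, and the normalization takes one square root.

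We keep the letter $t$ for the time of (1), (6). Then $\rho=e^{-t}$ and $x^l(t)=x(\theta^l,K(e^t-1))$. By Proposition 5.2 and convexity,
$$f(\bar x(t))\le\frac1{e^t-1}\le\frac1t\qquad(t>0). \tag{8}$$
Put $t_0=0$ and $t_k=2^{k-1}$ for $k\ge1$, and denote
$$I_k=[t_k,t_{k+1}],\qquad p_k=\bar x(t_k),\qquad \omega_k=\operatorname{diam}\bar x(I_k),\qquad \Omega=\sum_{k\ge0}\omega_k .$$

**Theorem 5.4.** *If $\Omega<\infty$, then the maximal solution of (7) is defined on an interval $[0,T)$ with $T\le6+7\Omega$, and it extends continuously to $s=T$. Along it $y$ stays in $Y$, the best response $u(y)$ does not increase, and the final value of $y$ is optimal.*

*Proof.* We work in the time $t$. Let $\kappa=\varphi(f(y)-f(\bar x))$, so that $\dot y=\kappa(\bar x-y)$. By variation of constants, $y(t)$ is an average of $y_0$ and earlier values of $\bar x$. It therefore stays in $Y$ and exists for all $t\ge0$. Convexity gives, almost everywhere,
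$$\frac d{dt}f(y)\le\kappa\big(f(\bar x)-f(y)\big)=-\kappa^2 .$$
The function $f(y(t))-3/t$ is negative for $0<t\le1$. Where it is positive, (8) gives $\kappa\ge2/t$, so its derivative is at most $-1/t^2$. Hence it never becomes positive. Thus
$$\kappa\le f(y)\le\min\{2,3/t\},\qquad \int_{I_k}\kappa\,dt\le3. \tag{9}$$

On $I_k$ we have $|\bar x-p_k|\le\omega_k$. Therefore $\frac d{dt}|y-p_k|\le-\kappa|y-p_k|+\kappa\omega_k$ almost everywhere, and
$$|\dot y|\le\kappa|y-p_k|+\kappa\omega_k\le-\frac d{dt}|y-p_k|+2\kappa\omega_k .$$
Put $d_k=|y(t_k)-p_k|$. Using (9) and $|p_{k+1}-p_k|\le\omega_k$, we get
$$\int_{I_k}|\dot y|\,dt\le d_k-d_{k+1}+7\omega_k.$$
So the length of $y$ is at most $\sqrt2+7\Omega$.

The length of $\rho$ is 1. Since $\dot w^l=(-2\rho^2z^l+K\rho F)/(MK)$ and $|z^l|,|F|\le\sqrt2$, each $w^l$ has length at most $2\sqrt2/M$. The length $T$ of the curve $Z$ is thus at most $6+7\Omega$, and (7) is its parametrization by arc length. A curve of finite length has an endpoint. At this endpoint $\rho=0$, and $f(y)=0$ by (9). □

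## 6. Description of the Algorithm. Verification of the Time Bound

The algorithm uses two absolute integer constants $c_2,c_3$, which are fixed below. Rows 1–4 depend only on $m,n$ and are executed once for all games of that size.

```
1  Q = q^c3;  R = 2 q Q^2;  M = Q^c2;  K = q + 6 R M n;
2  draw independent standard Gaussian n-vectors g^1, ..., g^M;
3  round each coordinate of R g^l to the nearest multiple
       of 1/(nQ); call the result theta^l;
4  form the initial values z(theta^l, 0);
5  given A and y_0, follow (7) until rho reaches 0;  return y.
```

By Theorem 5.4 it remains to estimate $\Omega$. The *norm* of a polynomial will mean the sum of the absolute values of its coefficients. It is submultiplicative.

We use effective quantifier elimination [14, Theorem 14.16] in the following form. Suppose that an existential formula over $\mathbb R$ has $k$ quantified and $\ell$ free variables, and contains $s$ integer polynomials whose degrees and coefficients are bounded by an absolute constant. Then it is equivalent to a Boolean combination of sign conditions on integer polynomials whose number, degrees and coefficient bit sizes are at most $(2s)^{O(k\ell)}$.

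After denominators are cleared, (2) has degree 4 and coefficients $\pm1$, the entries of $A$ being regarded as variables. Hence there is an integer $D_0$, with $2\le D_0\le2^{q^{c_0}}$, that has the following property.

**(E)** *For each $j$, the condition $x_j(\theta,\beta)>r$ on $(A,\theta,\beta,r)$, where $\beta\ge0$, is a Boolean combination of sign conditions on at most $D_0$ integer polynomials of degree at most $D_0$ and norm at most $2^{D_0}$.*

Put $N=mn$. For an integer $D\ge2$, let $\mathcal P_D$ be the finite set of integer polynomials in the $N$ entries of a matrix that have degree at most $D$ and norm at most $2^D$. Let $B_D(A)$ be the set of numbers $b\ge1$ for which $e^{-b}=|P(A)/\tilde P(A)|$ with some $P,\tilde P\in\mathcal P_D$.

**Proposition 6.1.** *Let $\Gamma=4((N+2)D)^{N+1}$. For every real $A$, the set $B_D(A)$ is covered by at most $N+1$ intervals of the form $[b,\Gamma b)$.*

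*Proof.* Otherwise a greedy choice gives $b_1,\dots,b_{N+2}\in B_D(A)$ with $b_{i+1}\ge\Gamma b_i$. Write $e^{-b_i}=|P_i(A)/\tilde P_i(A)|$ and $G=(N+2)D$. We use the pigeonhole argument of Siegel's lemma. For $\alpha\in\{0,\dots,\Gamma-1\}^{N+2}$ put
$$\Pi_\alpha=\prod_iP_i^{\alpha_i}\tilde P_i^{\,\Gamma-1-\alpha_i}.$$
These polynomials have degree less than $G\Gamma$ and norm at most $2^{G\Gamma}$. Their sum over any subset of the indices $\alpha$ is determined by at most $(G\Gamma)^N$ integer coefficients, each of absolute value at most $\Gamma^{N+2}2^{G\Gamma}\le2^{2G\Gamma}$. So there are at most $2^{3(G\Gamma)^{N+1}}$ different sums, while the number of subsets is $2^{\Gamma^{N+2}}=2^{4(G\Gamma)^{N+1}}$.

Two subsets therefore have the same sum. This gives an identity $\sum_\alpha\epsilon_\alpha\Pi_\alpha=0$ with $\epsilon_\alpha\in\{0,\pm1\}$, not all zero. Evaluate it at $A$ and divide by $\prod_i\tilde P_i(A)^{\Gamma-1}$. We obtain a vanishing nonempty sum of terms $\pm\exp(-\sum_i\alpha_ib_i)$ with distinct $\alpha$.

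If $i$ is the last position in which two multi-indices differ, the corresponding exponents differ by at least
$$b_i-(\Gamma-1)\sum_{j<i}b_j\ge b_i-\sum_{j<i}(b_{j+1}-b_j)=b_1\ge1 .$$
Since $\sum_{k\ge1}e^{-k}<1$, the term of largest absolute value cannot be cancelled by the others. This is a contradiction. □

**Proposition 6.2.** *Let $H\ge3$ be an integer with $K\le H$. Suppose that the coordinates of all $\theta^l$ are fractions with a common denominator $d\le H$ and with numerators of absolute value at most $H$. Then for every $A$ there is a set $\Lambda$ of at most $q^{c_1}\ln H$ indices such that $\sum_{k\notin\Lambda}\omega_k\le1$.*

*Proof.* Put $D=2D_0^2H$. Let $\Lambda$ consist of those $k$ for which $t_k<64nD^2$ or the interval $[t_k/2,\,2(D+1)t_k]$ meets $B_D(A)$. An interval $[b,\Gamma b)$ can be met only if $b/(2D+2)\le t_k<2\Gamma b$. By Proposition 6.1,
$$|\Lambda|\le2+\log_2(64nD^2)+(N+1)\big(1+\log_2(4(D+1)\Gamma)\big)\le q^{c_1}\ln H$$
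for a suitable absolute $c_1$.

Fix $l,j$ and put $\chi(t)=x^l_j(t)$. In the polynomials of (E) substitute $\theta=\theta^l$ and $\beta=K(1-\rho)/\rho$, and multiply by $(d\rho)^{D_0}$. This gives integer polynomials in $(A,\rho,r)$ of degree at most $2D_0$ and norm at most $(2H)^{2D_0}$.

Take the product of those that do not vanish identically in $(\rho,r)$ at the given matrix $A$. It has degree at most $D$ and norm at most $(2H)^{2D_0^2}\le2^D$. At $A$ it becomes a nonzero polynomial
$$\Pi(\rho,r)=\sum_{i=0}^D\rho^i\pi_i(r),\qquad \deg\pi_i\le D,$$
whose coefficients are values at $A$ of members of $\mathcal P_D$. We have
$$\Pi(e^{-t},\chi(t))=0\qquad(t>0). \tag{10}$$
Indeed, otherwise all the signs in (E) would be constant for $r$ near $\chi(t)$, although the condition $\chi(t)>r$ changes its truth value there.

Let $k\notin\Lambda$ and $\tau=t_k$. Let $c$ be the largest absolute value of a coefficient of $\Pi$. By the definition of $\Lambda$, every coefficient is either *large*, with absolute value above $ce^{-\tau/2}$, or *small*, with absolute value below $ce^{-2(D+1)\tau}$. Let $i_0$ be the least index for which $\pi_{i_0}$ has a large coefficient. Let $c^*>ce^{-\tau/2}$ be the largest absolute value of a coefficient of $\pi_{i_0}$.

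For $t\in I_k$ we have $e^{-2\tau}\le\rho\le e^{-\tau}$ and $0\le\chi\le1$. Divide (10) by $\rho^{i_0}$. A monomial with $i>i_0$ then has absolute value at most $ce^{-\tau}$. One with $i<i_0$ has absolute value at most $ce^{-2(D+1)\tau}e^{2D\tau}\le ce^{-\tau}$. Therefore
$$|\pi_{i_0}(\chi(t))|\le(D+1)^2c^*e^{-\tau/2}\qquad(t\in I_k).$$

The set $\chi(I_k)$ is an interval in $[0,1]$. Suppose that its length $\delta$ is positive, and interpolate $\pi_{i_0}$ at $D+1$ equally spaced points of it, including the ends. Each Lagrange basis polynomial has norm at most $(2D/\delta)^D$, whence
$$c^*\le(D+1)^3(2D/\delta)^Dc^*e^{-\tau/2}.$$
Since $(D+1)^{1/D}\le2$, this gives $\delta\le16De^{-\tau/(2D)}\le32D^2/\tau$.

The set $\Lambda$ is the same for all $l,j$, so $\omega_k\le32nD^2/t_k$ for $k\notin\Lambda$. These $t_k$ are distinct powers of 2, none smaller than $64nD^2$. The sum of these $\omega_k$ is thus at most 1. □

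Since $\omega_k\le\sqrt2$ for every $k$, the choice $H=q$ in Proposition 6.2 and Theorem 5.4 give the following.

**Corollary 6.3.** *Take $M=1$, $\theta^1=0$ and $K=q$, so that the auxiliary strategies are initially uniform. Then for all $A$ and $y_0$, system (7) reaches an optimal strategy in time at most $13+10\,q^{c_1}\ln q$.*

We turn to the intervals with $k\in\Lambda$. Let $Q\ge q$ be an integer, arbitrary for the moment, and let $g$ be a standard Gaussian vector in $\mathbb R^n$. Put
$$R=2qQ^2,\quad L=2\sqrt{\ln(nQ)},\quad W(\beta)=\frac1R\,\mathbb E\,h_\beta(Rg),\quad S(\beta)=\frac1R\,\mathbb E\big[g\,h_\beta(Rg)\big].$$
Inequality (11) below is a Gaussian version of [7, Lemma 3.2].

**Proposition 6.4.** *The function $W$ is nonincreasing, and $0\le W\le\sqrt{2\ln n}$. For $0\le\beta\le\tilde\beta$,*
$$|S(\beta)-S(\tilde\beta)|\le L\big(W(\beta)-W(\tilde\beta)\big)+1/Q, \tag{11}$$
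$$|\mathbb E\,x(Rg,\beta)-S(\beta)|\le1/Q. \tag{12}$$

*Proof.* Monotonicity is inherited from $h_\beta$. For an optimal $y^*$,
$$0=\mathbb E\langle g,y^*\rangle\le W\le\mathbb E\max_jg_j\le\sqrt{2\ln n}.$$

Let $\zeta$ be a unit vector, $\gamma=\langle g,\zeta\rangle$, and $\Delta=(h_\beta(Rg)-h_{\tilde\beta}(Rg))/R$. By (5), $0\le\Delta\le\sqrt2|g|$, so $\mathbb E\Delta^2\le2n$. A shift of the Gaussian density gives $\mathbb E\,\varphi(\gamma-L)^2\le\frac12e^{-L^2/2}$. Hence
$$\langle\zeta,S(\beta)-S(\tilde\beta)\rangle=\mathbb E[\gamma\Delta]\le L\,\mathbb E\Delta+\mathbb E[\varphi(\gamma-L)\Delta]\le L\,\mathbb E\Delta+\sqrt n\,e^{-L^2/4}.$$
The last term is at most $1/Q$, which proves (11).

Now put $\psi(r)=\mathbb E\,h_\beta(Rg+r\zeta)$. Differentiating the Gaussian density gives $\psi'(r)=\mathbb E[\gamma\,h_\beta(Rg+r\zeta)]/R$. So $\psi'(0)=\langle\zeta,S(\beta)\rangle$, and $|\psi'(r)-\psi'(0)|\le r/R$ for $r>0$ because $h_\beta$ is 1-Lipschitz. Proposition 5.2 yields
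$$h_\beta(\theta+r\zeta)\ge h_\beta(\theta)-q+r\langle\zeta,x(\theta,\beta)\rangle .$$
Taking expectations at $\theta=Rg$, we get
$$\langle\zeta,\mathbb E\,x(Rg,\beta)\rangle\le\frac{\psi(r)-\psi(0)+q}r\le\langle\zeta,S(\beta)\rangle+\frac r{2R}+\frac qr .$$
The choice $r=2qQ$ proves (12). □

**Proposition 6.5.** *There is an absolute integer $c_2$ with the following property. For any integer $Q\ge q$, let $M=Q^{c_2}$ and choose $\theta^1,\dots,\theta^M$ as in rows 2–3. With probability at least $1/2$, all $\|\theta^l\|_\infty$ are at most $3RMn$, and simultaneously for all $A$ and all $\beta\ge0$,*
$$\Big|\frac1M\sum_lx(\theta^l,\beta)-S(\beta)\Big|\le\frac3Q. \tag{13}$$

*Proof.* We use two known results.

- A collection of $s$ real polynomials of degree at most $D_0$ in $\ell$ variables has at most $(8eD_0s)^\ell$ sign patterns. This is Warren's theorem, in the form given in [15].
- Suppose that a countable family of events cuts out at most $U$ subsets of any $2M$ points, and that $M\ge2/\varepsilon^2$. Then, except with probability at most $4Ue^{-\varepsilon^2M/8}$, the frequencies of all these events in $M$ independent trials are within $\varepsilon$ of their probabilities [16].

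Apply them to the sets $\{\theta:x_j(\theta,\beta)>r\}$, indexed by $j$ and by rational $(A,\beta,r)$. Take $\varepsilon=1/(nQ)$ and the trials $Rg^l$. For $2M$ fixed points $\theta$ and fixed $j$, membership is determined by the signs of at most $2MD_0$ polynomials in $(A,\beta,r)$, by (E). So we may take
$$U=n(16eMD_0^2)^{N+2}.$$
Here $\ln U=O\big(q^2(q^{c_0}+c_2\ln Q)\big)$, while $\varepsilon^2M\ge Q^{c_2-4}$. For a large absolute $c_2$ the exceptional probability is at most $1/4$.

Outside the exceptional event, monotone limits extend the frequency bound to all real $r$. Integration over $r\in[0,1]$ gives
$$\Big|\frac1M\sum_lx_j(Rg^l,\beta)-\mathbb E\,x_j(Rg,\beta)\Big|\le\frac1{nQ}.$$
By continuity this holds for all real $A$ and $\beta\ge0$. The Euclidean error of sampling is thus at most $1/Q$. Rounding adds at most $1/Q$ by (4), and (12) adds another $1/Q$. This proves (13).

By Chebyshev's inequality, the probability that some coordinate of some $g^l$ exceeds $2Mn$ in absolute value is at most $1/4$. If none does, then $\|\theta^l\|_\infty\le3RMn$ for all $l$. □

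**Theorem 6.6.** *There are absolute constants $c_3$ and $C$ such that, for all $m\ge1$ and $n\ge2$, the initial values produced by rows 1–4 have the following property with probability at least $1/2$. For every real $m\times n$ matrix $A$ with entries in $[-1,1]$ and every $y_0\in Y$, the unit-speed system (7) reaches an optimal strategy in time*
$$T\le C\sqrt{\ln n\,\ln(m+n)},$$
*and the best response $u(y)$ does not increase on the way. The field is locally Lipschitz in $(A,Z)$ on its domain. It is evaluated by $(m+n)^{O(1)}$ arithmetic operations and comparisons and one square root. In particular, symmetric $n\times n$ games are solved in time $O(\ln n)$.*

*Proof.* The constants $c_1,c_2$ do not depend on $Q$. Choose the integer $c_3$ so large that $Q=q^{c_3}$ satisfies $\sqrt Q\ge(c_2+8)q^{c_1}$ for all $q\ge3$.

Suppose that the event of Proposition 6.5 occurs. Then $K=q+6RMn$ is admissible in Definition 5.3. The number $K$, the denominator $nQ$, and the numerators of the coordinates of the $\theta^l$ are all at most $H=Q^{c_2+8}$ in absolute value. For any $A$, Proposition 6.2 gives a set $\Lambda$ with
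$$|\Lambda|\le(c_2+8)q^{c_1}\ln Q\le Q.$$

Put $\beta_k=K(e^{t_k}-1)$. Apply (13) and (11) to any two moments of $I_k$. Since $W$ is monotone,
$$\omega_k\le L\big(W(\beta_k)-W(\beta_{k+1})\big)+7/Q .$$
Sum this over $k\in\Lambda$, and use Proposition 6.2 for the remaining $k$:
$$\Omega\le L\sqrt{2\ln n}+8\le2\sqrt{2(c_3+1)\ln n\ln q}+8. \tag{14}$$
Theorem 5.4 now gives the assertions about the trajectory. Those about the field were verified after Definition 5.3, and $M=q^{c_2c_3}$. □

The same estimate yields an equation on the simplex alone, as in [1], but with no deadlocks other than the optimal strategies.

**Corollary 6.7.** *For symmetric $n\times n$ games with entries in $[-1,1]$ there is a unit field $\hat v(A,y)$, defined for every nonoptimal $y\in Y$ and locally Lipschitz in $(A,y)$, with the following property. Every solution of $dy/ds=\hat v(A,y)$ stays in $Y$, strictly decreases the best response, and reaches an optimal strategy in time $O(\ln n)$.*

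*Proof.* Here $f=u\le1$ on $Y$. Fix vectors $\theta^l$ for which (14) holds for all $A$. Let $p(r)$, $r\ge0$, be the polygonal curve with $p(k)=p_k$. Its vertices are smooth in $A$, and its length is at most $\Omega$. Put
$$r(y)=2+\log_2\ln\big(1+2/u(y)\big).$$
Then $t_{\lfloor r(y)\rfloor}\ge\ln(1+2/u(y))$. By (8) and convexity, $u(p(r(y)))\le u(y)/2$. In particular $p(r(y))\ne y$, and we let $\hat v$ be the unit vector along $p(r(y))-y$.

Consider the unnormalized equation $\dot y=p-y$, where $p=p(r(y))$. Its solutions stay in $Y$ and satisfy $\frac d{dt}u(y)\le-u(y)/2$. Hence $r(y)$ increases, and by compactness $u(y)\to0$ at the end of the maximal interval. Moreover,
$$|\dot y|=|p-y|\le|\dot p|-\frac d{dt}|p-y|$$
almost everywhere. The length of the trajectory is therefore at most $\Omega+\sqrt2$. □

Evaluating $\hat v$ requires points of the paths (2), so the operation count of Theorem 6.6 is not claimed for it.

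## 7. Some Test Games

We finish with games on which every continuous method is slow. Some regularity in $A$ has to be assumed, since otherwise one could select an optimal strategy for each game and move straight to it.

Let $\mathcal A$ be either the class of skew-symmetric $n\times n$ matrices or the class of all $m\times n$ matrices, in both cases with $\max|a_i^j|=1$. By a *continuous method* we mean a system $dZ/ds=v(A,Z)$, where $Z=(y,w)$ includes any finite number of auxiliary variables $w$, with the following properties.

1. The field is continuous on an open subset of $\mathcal A\times\mathbb R^{\dim Z}$, solutions are unique, and $|dy/ds|\le1$. The speed of $w$ is not restricted.
2. The initial state $(y_0,w_0)$ does not depend on $A$, and $y$ stays in $Y$.
3. If the solution is stopped when $y$ first becomes optimal, it is defined on an interval $[0,T_A)$, and its component $y_A(s)$ tends to an optimal strategy as $s\to T_A$. We allow $T_A=\infty$, and put $T_A=0$ if $y_0$ is optimal.

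The systems of Theorem 6.6 and Corollary 6.7 are continuous methods.

**Example 1.** Let $J\subset\{1,\dots,n\}$ be nonempty. Call a skew-symmetric matrix *of type $J$* if $a_i^j=0$ for $i,j\in J$, and $a_i^j>0$ for $i\in J$, $j\notin J$. If $y$ is supported on $J$, then $Ay\le0$. Otherwise $(Ay)_i>0$ for $i\in J$. So the optimal strategies are exactly those supported on $J$.

If $j\in J$ and $|J|\ge2$, put $a_i^j=-a_j^i=\delta>0$ for $i\in J\setminus\{j\}$. This arbitrarily small change produces a matrix of type $J\setminus\{j\}$.

**Example 2.** In the rectangular class, call a matrix *of type $J$* if its rows are equal, vanish on $J$, and are positive outside $J$. The optimal strategies are again those supported on $J$. Adding $\delta>0$ to a column $j\in J$, when $|J|\ge2$, produces type $J\setminus\{j\}$.

The next proof adapts the harmonic lower bound for uniform metrical task systems [17]. Continuity takes the place of ignorance of the future.

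**Theorem 7.1.** *For every continuous method on either class $\mathcal A$ and every initial strategy $y_0$,*
$$\sup_{A\in\mathcal A}T_A\ge\sum_{k=2}^n\frac1k\ge\ln\frac{n+1}2 .$$

*Proof.* We may suppose that every $T_A$ is finite. Fix $\varepsilon>0$. Choose $j$ with $(y_0)_j\ge1/n$, and a matrix in $\mathcal A$ of type $\{1,\dots,n\}\setminus\{j\}$. The coordinate $y_j$ must fall to 0, so this matrix takes time at least $1/n$.

Now let $A\in\mathcal A$ have type $J$, with $2\le|J|=k<n$ and $T_A>0$. The limit of $y_A$ is supported on $J$, so one of its coordinates, say the $j$-th, is at least $1/k$. Choose $s\in(0,T_A)$ with $s>T_A-\varepsilon$ and $(y_A(s))_j>1/k-\varepsilon$.

Perturb $A$ as in the examples to a matrix $A'\in\mathcal A$ of type $J\setminus\{j\}$. Continuity of the field and uniqueness of solutions imply continuous dependence on parameters [18, Chapter II, Theorem 3.2]. Thus, for small $\delta$, the solution for $A'$ exists on $[0,s]$, and it converges there uniformly to the solution for $A$ as $\delta\to0$. Nonoptimality is an open condition on $(A,y)$. So for small $\delta$ we have $T_{A'}>s$ and $(y_{A'}(s))_j>1/k-\varepsilon$.

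This coordinate still has to fall to 0, at speed at most 1. Hence
$$T_{A'}\ge T_A+1/k-2\varepsilon .$$
Apply this step for $k=n-1,\dots,2$, and then let $\varepsilon\to0$. □

By Theorems 6.6 and 7.1, the least worst-case time in which a continuous method solves all symmetric $n\times n$ games has the exact order $\ln n$. The same holds for $m\times n$ games when $m$ is bounded by a fixed power of $n$.
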